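# Exact Staged Equivalents of Fully Sequential Allocation Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Path induction evaluates an allocation procedure from its terminal path counts. This paper asks how many stages are needed to produce the counts of a given fully sequential procedure, exactly and with no additional observations. For two Bernoulli arms and a fixed sample size $n$, the answer is often independent of $n$. Suppose that a rule starts with a fixed fraction of the sample on each arm, and then randomizes with a probability, strictly between 0 and 1, that is an analytic function of the allocation proportion and the sample means. Then it has the same path counts as a procedure with a bounded number of stages, all of fixed size. The two have identical distributions of terminal states for all success probabilities. This fails if "analytic" is weakened to "Lipschitz". Every rule whose allocation probabilities are bounded away from 0 and 1 can be reproduced in $O(\log n)$ expected stages, and some such rules need this many. For randomized play the winner, with fixed success probabilities in $(0,1)$, the least expected number of stages is $(1+o(1))\ln n/\ln\ln n$.

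**Keywords:** path counting, adaptive allocation, stage, group sampling, doubly adaptive biased coin, randomized play the winner, Bernoulli factory

**AMS Classifications:** 62L05, 62L10, 65C50, 68Q25

## 1 Introduction

A response-adaptive clinical trial assigns each patient to a treatment with a probability that depends on the outcomes seen so far. Run as designed, a trial of $n$ patients must wait for an outcome about $n$ times. The usual remedy is to treat patients in stages and update only between stages. This changes the procedure, so its power, bias, and expected number of failures must be determined anew.

Hardwick and Stout [3] showed how to compute such characteristics by *path induction*. One first counts the paths that reach each terminal state, and all later evaluations use these counts alone. They treated fully sequential and staged procedures as separate classes. An evaluation, however, cannot tell which class produced the counts. Call two procedures *equivalent* if their terminal path counts agree. How many stages does an equivalent of a given fully sequential procedure need?

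Equivalence is a strong requirement. The staged procedure uses the same number of patients, and every statistic of the terminal state has the same distribution as before, for all values of the parameters. Since each sequential assignment can depend on every earlier response, one might expect that nearly $n$ stages are needed. This is true of play the winner, but randomized rules behave very differently.

The results are summarized below. A rule has a *floor* if its allocation probabilities are bounded away from 0 and 1. A *burn-in* is an initial equal allocation. *Steepness*, defined in Section 3, is a quantitative form of analyticity.

| Procedure | Stages for an equivalent procedure | Section |
|---|---|---|
| Floor, bounded steepness, burn-in proportional to $n$ | $O(1)$ always, with fixed sizes | 4 |
| Floor, steepness at most $L$, $2\le L\le n$ | $O(\log L)$ expected, tight for some rules | 3, 5 |
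| Floor only | $O(\log n)$ expected, tight for some rules | 3, 5 |
| A Lipschitz rule with a floor and a burn-in | $\Omega(\log\log n)$ in the worst case | 5 |
| Randomized play the winner | $(1+o(1))\ln n/\ln\ln n$ expected | 6.1 |
| Play the winner | $n$ | 6.2 |

The first line covers the doubly adaptive biased coin designs of Hu and Zhang [5], which extend those of Eisele [2], when the burn-in is proportional to $n$ and the target is an analytic map from $[0,1]^2$ into $(0,1)$.

Earlier work on staging preserves a chosen criterion or a limiting distribution. Optimal few-stage designs for a given objective are computed in [4]. Perchet et al. [12] showed that $O(\log\log n)$ stages attain the minimax rate of regret for two arms. Closest in purpose are the group versions of the doubly adaptive biased coin [15] and of the efficient randomized-adaptive design [16], which retain the asymptotic properties of the originals. The analysis in [16] assumes groups so small that more than $\sqrt n$ are used. None of these results gives equality of distributions at a finite sample size, and we know of no earlier study of that question.

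Two ingredients are borrowed. Feeding stored responses to a simulated sequential algorithm is a known device for delayed feedback [7], although there the real allocations can overshoot the simulated ones. Generating a coin whose bias is a function of an unknown bias is the *Bernoulli factory* problem [8], and Lemma 3.1 is a variant of the power series constructions in [11]. The point here is that a factory lets the simulation leave a constant fraction of its responses unread, and that this slack removes the overshoot.

Section 2 gives the general method. Arbitrary stage sizes are treated in Section 3, fixed stage sizes in Section 4, and lower bounds in Section 5. Section 6 considers play the winner rules and switching costs.

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. The following standard inequalities are used.

- *Chernoff's bounds.* Let $X$ be a sum of independent indicators. If $EX\ge\nu$ then $\Pr(X<\nu/2)\le e^{-\nu/8}$, and if $EX\le\nu$ then $\Pr(X>2\nu)\le e^{-\nu/3}$.
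- *McDiarmid's inequality* [10]. If $X$ is a function of at most $n$ independent variables, and changing one of them changes $X$ by at most $D$, then $\Pr(X<EX-y)\le e^{-2y^2/(nD^2)}$.

## 2 General Case

There are two arms, with unknown success probabilities $p=(p_1,p_2)\in(0,1)^2$, and all responses are independent. A *state* $\sigma=(s_1,f_1,s_2,f_2)$ records the successes and failures on each arm. Write $n_i=s_i+f_i$. The *level* of $\sigma$ is $n_1+n_2$, and the states of level $n$ are *terminal*. Any procedure, possibly randomized, ends at $\sigma$ with probability $P(\sigma)p^\sigma$, where

$$p^\sigma=p_1^{s_1}(1-p_1)^{f_1}p_2^{s_2}(1-p_2)^{f_2}.$$

The *path count* $P(\sigma)$ weights each path by the probability of the random choices made along it, as in [3, Section 6.4]. It does not depend on $p$.

A *staged procedure* repeatedly chooses how many observations to take on each arm, using its own randomization and the responses from earlier stages. Let $K$ denote its number of stages. It is a *$k$-stage procedure* if $K\le k$ always. It has *fixed stage sizes* if the total size of each stage is specified in advance.

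Let $N_i(t)$ be the number of the first $t$ observations taken on arm $i$, and let $N_i=N_i(n)$. To prove equivalence it is enough to match $N_1$.

**Lemma 2.1** *Two procedures with sample size $n$ are equivalent if and only if they give $N_1$ the same distribution for every $p$.*

*Proof:* We have $\Pr_p(N_1=j)=\sum P(\sigma)p^\sigma$, summed over the terminal states with $n_1=j$. For fixed $j$, these functions $p^\sigma$ are linearly independent. Indeed, after division by $(1-p_1)^j(1-p_2)^{n-j}$ they are distinct monomials in the two odds. □

This gives a great deal of freedom. A *simulator* for a procedure $\mathcal A$ is a randomized algorithm that requests independent Bernoulli($p_i$) *coins* for the arms, and outputs a pair $(N_1,N_2)$ with the same distribution as under $\mathcal A$, for every $p$. Our simulators run $\mathcal A$ on imaginary patients. An imaginary response is *read* when its value is first needed, and only then is a coin requested for it. Deferring a response in this way does not change the distribution of the imaginary assignments.

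A simulator also maintains nondecreasing *guarantees* $B_1,B_2$, computed from its randomization and the coins received so far. It must be certain that $N_i\ge B_i$, and the $j$th coin for arm $i$ may be requested only when $B_i\ge j$. Figure 1 turns such a simulator into a staged procedure.

```
start the simulator
whenever it requests a coin for arm i
    if all real responses on arm i have been used then   {a trigger}
        run a stage, raising the real sample sizes to B1 and B2
    give it the first unused real response on arm i
when it halts
    if necessary, run a stage raising the real sample sizes to N1 and N2
```

Figure 1: Converting a Simulator into a Staged Procedure

**Lemma 2.2** *The procedure in Figure 1 is equivalent to $\mathcal A$.*

*Proof:* Every request is served, and the coins are independent with the correct biases. The real sample sizes never exceed the guarantees, so they finish equal to the simulator's output. Apply Lemma 2.1. □

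For example, consider the following procedure, where $\hat p_i=s_i/n_i$.

> **Procedure $\mathcal L$:** Observe each arm once. Thereafter choose arm 1 with probability $1/2+(\hat p_1-\hat p_2)/6$.

A step of $\mathcal L$ can be carried out by rolling a die. Two faces force arm 1 and two force arm 2. The fifth face picks a random earlier response on arm 1, and selects arm 1 exactly when it was a success. The sixth does the same for arm 2.

Roll all the dice in advance, and let $B_i$ count the imaginary assignments to arm $i$ that have been made or are forced. About $n/3$ observations are guaranteed on each arm from the outset, while at most about $n/6$ coins are needed. Thus $\mathcal L$ has an exact equivalent that uses at most *two* stages, except with exponentially small probability.

## 3 Arbitrary Stage Sizes

A *rule* is specified by a *burn-in* $b$, with $0\le b\le n/4$, and a function $q$ on the nonterminal states. It takes $b$ observations on each arm, and thereafter chooses arm 1 at state $\sigma$ with probability $q(\sigma)$. It has *floor* $\gamma>0$ if $\gamma\le q\le1-\gamma$.

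> The rule has **steepness at most $L$** at $\sigma$ if there is a holomorphic function $\phi$ on the polydisc $\{z\in\mathbb C^4:\max|z_i|<n/L\}$, with $|\phi|\le1$, such that $q(\sigma+z)=\phi(z)$ whenever $z$ is a nonnegative integer vector in the polydisc and $\sigma+z$ is nonterminal.

Every rule has steepness at most $n$. For a more useful example, let

$$q(\sigma)=g\bigl(n_1/(n_1+n_2),\ \hat p_1,\ \hat p_2\bigr),\tag{1}$$

where $g$ is real analytic on a neighborhood of $(0,1)\times[0,1]^2$ and maps this set into $(0,1)$. Fix $\beta>0$. On the states with $n_1,n_2\ge\beta n/2$, the right side of (1) is an analytic function of $\sigma/n$, which ranges over a compact set. Hence on these states there is a floor and a bound on the steepness, both independent of $n$. If $b\ge\beta n$, the other states are irrelevant and one may set $q=1/2$ there. The designs of Hu and Zhang [5] have the form (1), with

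$$g(x,\hat p_1,\hat p_2)=\frac{\rho(\rho/x)^a}{\rho(\rho/x)^a+(1-\rho)\bigl((1-\rho)/(1-x)\bigr)^a},$$

where $a\ge0$ and $\rho=\rho(\hat p_1,\hat p_2)$ is the target allocation.

Bounded steepness allows a group of observations to influence a decision exactly while rarely being read. Put these observations in $H$ *slots*, each of which is empty or holds one observation. Let $z$ be their vector of counts. A *probe* reads a uniformly chosen slot.

**Lemma 3.1** *Suppose that $q$ has floor $\gamma$ and steepness at most $L$ at $\tau$, that $H\ge1$, and that $\theta=LH/n\le\gamma/100$. Draw a ticket as follows. With probability $\gamma/2$ each, it forces arm 1 or arm 2. With probability $2\theta^d$, for each $d\ge1$, it specifies $d$ independent probes. Otherwise it is blank. Then, whenever $\tau+z$ is nonterminal, arm 1 can be chosen with probability exactly $q(\tau+z)$, obeying the ticket and using only $\tau$ and the probed slots.*

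*Proof:* Write $\phi(z)=\sum c_\alpha z^\alpha$. Replacing each coefficient by its real part, which preserves the required properties of $\phi$, we may assume that the $c_\alpha$ are real. Cauchy's estimates give $|c_\alpha|\le(L/n)^{|\alpha|}$, and $c_0=q(\tau)$.

Suppose that there are $d\ge1$ probes. If any finds an empty slot, put $Y=0$. Otherwise let $\alpha$ be the vector of counts seen, with multiplicity, and put $Y=c_\alpha H^d/\binom d\alpha$, where $\binom d\alpha$ is the multinomial coefficient. Then

$$|Y|\le\theta^d,\qquad E[Y\mid d]=\sum_{|\alpha|=d}c_\alpha z^\alpha .$$

Choose arm 1 with probability $1/2+Y/(2\theta^d)$. With $S=\sum_{d\ge1}\theta^d$, the probing tickets contribute $S+\phi(z)-c_0$ to the probability of arm 1.

On a blank ticket, choose arm 1 with probability $(c_0-\gamma/2-S)/(1-\gamma-2S)$. This lies in $[0,1]$ because $S\le\gamma/2$ and $\gamma\le c_0\le1-\gamma$. Blank tickets contribute $c_0-\gamma/2-S$ and forcing tickets contribute $\gamma/2$. The total is $\phi(z)$. □

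The number $d$ of probes on a ticket, counted as 0 for the other tickets, satisfies

$$Ed\le3\theta,\qquad E2^d\le e^{5\theta}.\tag{2}$$

The forcing tickets alone let each stage cover a fixed fraction of the remaining experiment. Once about $n/L$ steps remain, probing finishes the experiment in two more stages.

**Theorem 3.2** *Let a rule have floor $\gamma$, let $2\le L\le n$, and put $m=\lfloor\gamma n/(100L)\rfloor$. Let $\varepsilon(p)$ be the probability that the rule fails to have steepness at most $L$ at the state it reaches at level $n-m$, with $\varepsilon(p)=0$ if $m=0$. Then there is an equivalent staged procedure such that, for every $p$,*

$$E_pK\le C\bigl(\log L+\varepsilon(p)\log n\bigr),\qquad {\Pr}_p(K>C\log L)\le\varepsilon(p)+Ce^{-cn/L},$$

*where $c$ and $C$ depend only on $\gamma$. In particular, taking $L=n$, every rule with floor $\gamma$ has an equivalent with $E_pK\le C\log n$.*

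*Proof:* Run the burn-in as the first stage. Draw in advance independent tickets for all later steps, with $H=m$. If $m=0$, use only forcing and blank tickets.

In *ordinary mode* the simulator obeys a forcing ticket, and on any other ticket chooses arm 1 with probability $(q-\gamma/2)/(1-\gamma)$. It reads each response at once. If $m\ge1$ and the state at level $n-m$ has steepness at most $L$, the simulator then enters *probing mode*. It puts the subsequent observations in the slots, unread, and applies Lemma 3.1. In either mode each assignment has the correct conditional probability given the imaginary history.

Let $F_i(r)$ be the number of tickets forcing arm $i$ among the last $r$ steps. After step $t$ use the guarantees $B_i=N_i(t)+F_i(n-t)$. These meet the requirements of Section 2, so Lemma 2.2 applies. It remains to count triggers.

Let $R$ be the largest $r\le n-2b$ with $\min_iF_i(r)<\gamma r/4$, or 0 if there is none. Summing Chernoff's bound over $r$ gives $\Pr(R\ge y)\le Ce^{-cy}$. Suppose that an ordinary trigger occurs with $r>R$ steps remaining. The resulting stage supplies the coins for at least $\gamma r/4$ further steps, so at the next ordinary trigger at most $(1-\gamma/4)r$ steps remain. For $y\ge1$, therefore, at most

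$$1+(4/\gamma)\ln(n/y)$$

ordinary triggers have both $r>R$ and $r\ge y$. At most $R+1$ have $r\le R$. If $m=0$ then $n<100L/\gamma$, and the theorem follows on taking $y=1$.

Otherwise $m\ge\gamma n/(200L)$. By (2), the last $m$ tickets specify more than $\gamma m/4$ probes with probability at most $e^{5\theta m}2^{-\gamma m/4}\le e^{-cm}$. If this does not happen and $R<m$, the first trigger in probing mode supplies enough coins for all the probes. Thus, apart from an event of probability $Ce^{-cm}$, probing mode has at most one trigger. It never has more than $m$, so its expected number of triggers is bounded.

Now take $y=m$ if probing mode is entered, and $y=1$ if it is not. The latter has probability $\varepsilon(p)$. This gives the bound on $E_pK$. If probing mode is entered and the exceptional event does not occur, then $R<m$ and $K\le4+(4/\gamma)\ln(n/m)$, which gives the tail bound. □

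The floor gives each arm at least $\gamma n/2$ observations by level $n-m$, except with exponentially small probability. Hence a rule with a floor that is given by (1) whenever $n_1,n_2\ge\gamma n/2$ needs only $O(1)$ expected stages, with no burn-in. More generally, a rule may have corners or singularities, provided that $\varepsilon(p)=O(1/\log n)$ for some fixed $L$.

## 4 Fixed Stage Sizes

The procedure of Section 3 occasionally uses many stages. With a burn-in this can be avoided altogether. The plan is to construct a procedure that always leaves some responses unread and has nearly the right path counts, and then to remove the error with the last observation.

Throughout this section the rule $\mathcal A$ satisfies the following.

> **Condition S:** The rule has floor $\gamma$, burn-in $b\ge\beta n$, and steepness at most $L$ at every nonterminal state with $n_1,n_2\ge\beta n/2$. Here $\beta>0$ and $L\ge1$.

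Constants may depend on $\beta,\gamma,L$, and in the two lemmas $n$ is large in terms of these. Put $\kappa=4L/\gamma$. By Cauchy's estimates, adding one observation to a state with $n_1,n_2\ge\beta n/2$ changes $q$ by at most $2L/n$. So if nonterminal states $\sigma$ and $\sigma'$ are each obtained by adding one observation to the same such state, then

$$q(\sigma')\le(1+\kappa/n)\,q(\sigma),\qquad 1-q(\sigma')\le(1+\kappa/n)\,(1-q(\sigma)).\tag{3}$$

A *table* $x$ lists the successive responses that each arm would give. Let $\omega$ denote a sequence of arms for steps $2b+1,\dots,n-1$, and let $\pi(\omega\mid x)$ be its probability under $\mathcal A$, given $x$.

**Lemma 4.1** *There are constants $\delta,c>0$ and a procedure $\tilde{\mathcal A}$, with sample size $n-1$ and burn-in $b$, such that:*

*(a) its probabilities satisfy $|\tilde\pi(\omega\mid x)-\pi(\omega\mid x)|\le e^{-cn}\pi(\omega\mid x)$ for all $\omega$ and $x$;*

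*(b) it is equivalent to a procedure with at most $2+2/\delta$ stages, all of fixed size.*

*Proof:* Let $\eta=\min(\beta/2,\gamma/(200L))$ and $h=\lfloor\eta n\rfloor$. Call the first $h$ responses on each arm *hidden*, and put them in $H=2h$ slots. Carry out each step of $\mathcal A$ by Lemma 3.1, with $\tau$ the state formed by the responses that are not hidden. Let $\xi=(\xi_t)$ be the sequence of tickets, including the slots they probe, and let $\pi(\omega\mid x,\xi)$ be the probability of $\omega$ given $x$ and $\xi$.

Put $\mu=\eta e^{-\kappa}/4$. Call $\xi$ *bad* if, on some arm, fewer than $\mu n$ hidden responses escape all probes. We first show that, for a constant $c_1>0$,

$$\Pr(\xi\text{ is bad}\mid\omega,x)\le e^{-c_1n}\quad\text{for all }\omega,x.\tag{4}$$

For fixed $\omega$ and $x$, the probability $\pi(\omega\mid x,\xi)$ is a product whose $t$th factor depends only on $\xi_t$. Each factor is at most 1 and has mean at least $\gamma$. So conditionally on $\omega$ and $x$ the tickets remain independent, and each has density at most $1/\gamma$ with respect to its original distribution. Work under this conditional distribution.

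By (2), a given slot is probed at a given step with probability at most $3\theta/(\gamma H)=3L/(\gamma n)$. It therefore escapes all probes with probability at least $e^{-\kappa}$, and on each arm the expected number that escape is at least $3\mu n$.

Choose a constant $D$ with $\gamma^{-1}\sum_{d>D}2(1/100)^d\le\mu/4$, and call a ticket *long* if it has more than $D$ probes. Since $2\theta\le1/100$, the total number $X$ of probes on long tickets satisfies $E2^X\le(1+\mu/4)^n$. Hence $X\le\mu n$ except with exponentially small probability. By McDiarmid's inequality, at least $2\mu n$ slots on a given arm are missed by all the other tickets, except with probability $e^{-2\mu^2n/D^2}$. This proves (4).

Now let $0<\delta<\mu$ and $a=\lfloor\delta n\rfloor$. The procedure $\tilde{\mathcal A}$ operates as above, with one change. Once $h-a$ distinct hidden responses on an arm have been read, the other $a$ hidden responses on that arm are replaced, for the purpose of probing, by independent fair coin flips.

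If $\xi$ is not bad, no replacement is ever probed. For any $\xi$, the probability $\tilde\pi(\omega\mid x,\xi)$ is an average of values $\pi(\omega\mid x',\xi)$, where $x'$ differs from $x$ in at most $2a$ hidden entries. By (3), every such $x'$ has $\pi(\omega\mid x')\le e^{2a\kappa}\pi(\omega\mid x)$. Summing over all such $x'$, including $x$ itself, and using (4),

$$|\tilde\pi(\omega\mid x)-\pi(\omega\mid x)|\le\sum_{x'}\Pr(\omega,\ \xi\text{ bad}\mid x')\le e^{-c_1n}\,e^{2a\kappa}\sum_{j\le2a}\binom nj\,\pi(\omega\mid x).$$

The sum of binomial coefficients is at most $(e/2\delta)^{2\delta n}$, and $c_1$ does not depend on $\delta$. A sufficiently small constant $\delta$ gives (a), with $c=c_1/2$.

For (b), take the burn-in as the first stage, and simulate $\tilde{\mathcal A}$, reading hidden responses only when they are probed. To make assignment $t+1$, the simulator uses at most $N_i(t)-a$ coins for arm $i$. Suppose that the real sample sizes are $N_1(t)$ and $N_2(t)$. The next $a$ imaginary assignments require at most $N_i(t+a-1)-a\le N_i(t)$ coins for arm $i$, and these are already available. All $a$ assignments can thus be computed and then run as one real stage. Repeat until level $n-1$, shortening the last stage if necessary. Lemma 2.1 gives equivalence. □

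The last observation can move probability only between adjacent values of $N_1$. It can repair the error provided that no value of $N_1(n-1)$ is much less likely than both of the tails that it separates. For $b\le j\le n-1-b$, define, under $\mathcal A$,

$$T_j(x)=\Pr(N_1(n-1)>j\mid x),\qquad U_j(x)=\Pr(N_1(n-1)=j\mid x).$$

**Lemma 4.2** *For all such $j$ and all tables $x$, $\;T_j(x)(1-T_j(x))\le ne^{\kappa}U_j(x)$.*

*Proof:* Given $x$, the process $Z_t=N_1(t)$, for $2b\le t\le n-1$, is a Markov chain with $b\le Z_t\le t-b$. Let $u_t(z)$ be its probability of moving from $z$ to $z+1$. By (3), $u_t(z+1)\le(1+\kappa/n)u_t(z)$.

Let $V_t(z)$ and $v_t(z)$ be the probabilities that $Z_{n-1}>j$ and that $Z_{n-1}=j$, given $Z_t=z$. For $b\le z<t-b$, put $\Delta_t(z)=V_t(z+1)-V_t(z)$. Since $V_t(z)=V_{t+1}(z)+u_t(z)\Delta_{t+1}(z)$, we have

$$\Delta_t(z)=u_t(z+1)\,\Delta_{t+1}(z+1)+(1-u_t(z))\,\Delta_{t+1}(z),$$

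while

$$v_t(z)=u_t(z)\,v_{t+1}(z+1)+(1-u_t(z))\,v_{t+1}(z).$$

At $t=n-1$, both $\Delta_t$ and $v_t$ are the indicator of $z=j$. Backward induction gives $0\le\Delta_t(z)\le(1+\kappa/n)^{n-1-t}v_t(z)\le e^\kappa v_t(z)$.

Given $Z_t=z$, the next increment of the martingale $V_t(Z_t)$ has expected absolute value

$$2u_t(z)(1-u_t(z))\Delta_{t+1}(z)\le2e^\kappa(1-u_t(z))v_{t+1}(z)\le2e^\kappa v_t(z).$$

Also $Ev_t(Z_t)=U_j(x)$. The martingale starts at $T_j(x)$ and ends at 0 or 1, so its total change has expected absolute value $2T_j(x)(1-T_j(x))$. Summing over the steps gives the result. □

**Theorem 4.3** *For all $\beta,\gamma,L$ there is a $k$ such that, for every $n$, every rule satisfying Condition S is equivalent to a $k$-stage procedure with fixed stage sizes.*

*Proof:* Sample sizes below any given constant can be handled with stages of size one, so assume that $n$ is large. Run the staged procedure of Lemma 4.1(b). Its state at level $n-1$ has the same distribution as under $\tilde{\mathcal A}$. If this state is $\sigma$, take the last observation on arm 1 with a probability $q'(\sigma)$, determined as follows.

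Fix $j$ with $b\le j\le n-1-b$, and define $\tilde T_j,\tilde U_j$ for $\tilde{\mathcal A}$ just as $T_j,U_j$ were defined for $\mathcal A$. These four functions depend only on the first $j$ responses of arm 1 and the first $n-1-j$ responses of arm 2. To see this, run the procedure to level $n-1$, but stop if an assignment would exceed one of these limits. This determines whether $N_1(n-1)$ is above, below, or equal to $j$.

For a state $\sigma$ of level $n-1$ with $n_1=j$, let $T(\sigma)$, $U(\sigma)$, $\tilde T(\sigma)$, $\tilde U(\sigma)$ be the sums of these functions over the partial tables having counts $\sigma$. The floor ensures that $U(\sigma)>0$. The probability that $N_1>j$ is

$$\sum_\sigma\bigl(T(\sigma)+U(\sigma)q(\sigma)\bigr)p^\sigma\quad\text{under }\mathcal A,$$

and it is

$$\sum_\sigma\bigl(\tilde T(\sigma)+\tilde U(\sigma)q'(\sigma)\bigr)p^\sigma\quad\text{under the staged procedure.}$$

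These agree for all $p$ if

$$q'(\sigma)=\frac{U(\sigma)q(\sigma)+T(\sigma)-\tilde T(\sigma)}{\tilde U(\sigma)}.\tag{5}$$

We must check that (5) is a probability. Apply Lemma 4.1(a) to the event $N_1(n-1)>j$ and to its complement, and then apply Lemma 4.2. For every table,

$$|T_j-\tilde T_j|\le e^{-cn}\min(T_j,1-T_j)\le2ne^{\kappa-cn}\,U_j .$$

Lemma 4.1(a) also gives $|\tilde U_j-U_j|\le e^{-cn}U_j$. These inequalities persist on summing over partial tables. Hence $q'(\sigma)=q(\sigma)+O(ne^{-cn})$ uniformly, and $q'(\sigma)\in[0,1]$ for large $n$.

Both procedures have $b\le N_1\le n-b$, so the other values of $j$ need no attention. By Lemma 2.1 the procedures are equivalent. At most $3+2/\delta$ stages have been used. □

## 5 Lower Bounds

A large stage introduces noise that only the observations after it can cancel. If some statistic of the terminal state is tightly concentrated, the stage sizes must therefore decrease gradually.

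In this section $p=(1/2,1/2)$. Let $D$ be the terminal value of either $f_1-f_2$ or $s_1+s_2-f_1-f_2$. For $w\in\{1,3\}$, let $Q$ be the probability measure obtained by weighting each run of a procedure by $w^{N_1}$ and normalizing. Note that $E_Q\cosh\lambda D$ is the same for equivalent procedures.

**Lemma 5.1** *Let $0<\lambda\le1$ and $y>0$. For any staged procedure, with $Q$-probability at least $1-e^{-y}$, every stage satisfies*

$$\lambda^2u/9\le3r+\ln E_Q\cosh\lambda D+y,$$

*where $u$ is the size of the stage and $r$ is the number of observations remaining after it.*

*Proof:* Let $\mathcal F_\ell$ be the information available when the allocation for stage $\ell$ has been chosen, and all the information if $\ell>K$. Let $D'$ be the value of the statistic at the end of stage $\ell$.

Under the unweighted measure, given $\mathcal F_\ell$, the variable $D'$ is a constant plus $u$ independent symmetric terms of magnitude at least $1/2$. Thus

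$$E[\cosh\lambda D'\mid\mathcal F_\ell]\ge\cosh(\lambda/2)^u\ge e^{\lambda^2u/9}.$$

Moreover $|D-D'|\le r$, and $\mathcal F_\ell$ confines $N_1$ to an interval of length $r$. Therefore

$$E_Q[\cosh\lambda D\mid\mathcal F_\ell]\ge3^{-r}e^{-r}e^{\lambda^2u/9}\ge e^{\lambda^2u/9-3r}.$$

The left side is a nonnegative $Q$-martingale. Apply the maximal inequality. □

The first application shows that Theorem 3.2 has the right order for every $L$. It includes Efron's biased coin [1] applied to the numbers of failures. This rule makes the same comparison as the efficient randomized-adaptive design [6] does when its target is $(1-\hat p_2)/(2-\hat p_1-\hat p_2)$.

**Theorem 5.2** *Let $2\le L\le n$ and $b\le n/4$. The rule*

$$q=\tfrac12-\tfrac14\tanh\bigl(L(f_1-f_2)/(3n)\bigr)$$

*has floor $1/4$ and steepness at most $L$ everywhere, and every equivalent staged procedure has $EK\ge c\log L$ at $p=(1/2,1/2)$. For the rule $q=\frac12-\frac14\operatorname{sgn}(f_1-f_2)$, every equivalent staged procedure has $EK\ge c\log n$ there. The constant $c$ is absolute.*

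*Proof:* On the polydisc, the argument of $\tanh$ has imaginary part of modulus less than $2/3<\pi/4$. Hence $|\tanh|\le1$ there, which gives the steepness. For the second rule set $L=n$ in what follows.

Let $D_t$ be $f_1-f_2$ at level $t$. When $|D_t|\ge3n/L$, the next increment of $|D_t|$ lies in $[-1,1]$ and has mean at most $-3/16$. Hoeffding's lemma then gives

$$Ee^{|D_{t+1}|/8}\le e^{-1/64}\,Ee^{|D_t|/8}+e^{n/(2L)},$$

where the last term covers the case $|D_t|<3n/L$. After the burn-in, $Ee^{|D_{2b}|/8}\le2e^{b/256}$, and at least $n/2$ steps remain. Iterating gives $Ee^{|D_n|/8}\le2+65e^{n/(2L)}\le e^{5n/L}$.

Apply Lemma 5.1 with $w=1$, $\lambda=1/8$ and $y=1$. With probability at least $1-1/e$, every stage has $u\le C(r+n/L)$. On this event, each stage reduces the quantity $r+n/L$ by a factor of at most $C+1$. It starts above $n$ and ends at $n/L$, so $K\ge\ln L/\ln(C+1)$. □

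The second application shows that a single corner can destroy the conclusion of Theorem 4.3, even when each response has only an $O(1/n)$ effect on the allocation probabilities.

**Theorem 5.3** *Let $b\le n/4$ and $q=\frac12-|s_1+s_2-f_1-f_2|/(4n)$. Every equivalent $k$-stage procedure has $k\ge\log_3\ln n-C$, where $C$ is absolute.*

*Proof:* Let $D_t$ be $s_1+s_2-f_1-f_2$ at level $t$. Under the rule, $D_t$ is a simple random walk, and given this walk the assignments are independent. The conditional expectation of $3^{N_1}$ is therefore a constant multiple of

$$W=\prod_{t=2b}^{n-1}\bigl(1-|D_t|/(4n)\bigr).$$

With $w=3$, it follows that $E_Q\cosh\lambda D=E[W\cosh\lambda D_n]/EW$. Since $1-v\ge e^{-2v}$ for $0\le v\le1/4$, and $E|D_t|\le\sqrt n$, Jensen's inequality gives $EW\ge e^{-\sqrt n/2}$.

For an integer $m$ with $1\le m\le n/2$, put $\lambda=m/(4n)$. Then

$$We^{\pm\lambda D_n}\le\exp\Bigl(\pm\frac1{4n}\sum_{t=n-m}^{n-1}(D_n-D_t)\Bigr).$$

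The exponent is a linear combination of $m$ independent signs, with coefficients of magnitude at most $\lambda$. Hence $\ln E_Q\cosh\lambda D\le\lambda^2m/2+\sqrt n/2$.

Apply Lemma 5.1 with $y=\ln n$ to all these values of $m$. With $Q$-probability at least $1/2$, every stage satisfies

$$\bigl(m/(4n)\bigr)^2\,(u/9-m/2)\le3r+2\sqrt n\qquad\text{for all }1\le m\le n/2 .$$

Taking $m=\lfloor u/9\rfloor$ gives $(u/n)^3\le C(r/n+n^{-1/2})$. This also holds trivially when $u<9$.

Let $x_\ell$ be the value of $r/n+n^{-1/2}$ after stage $\ell$. Since $x_\ell\le2$, we obtain $x_{\ell-1}\le C_1x_\ell^{1/3}$ for an absolute constant $C_1>1$. Now $x_0\ge1$ and $x_K=n^{-1/2}$, so $1\le C_1^{3/2}n^{-3^{-K}/2}$. Thus $3^K\ge\ln n/(3\ln C_1)$ with positive probability. □

## 6 Extensions

The same methods apply to some familiar procedures that have no floor, and they also bound switching costs.

### 6.1 Randomized Play the Winner

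In the rule of Wei and Durham [13], an urn starts with one ball of each type. At each step a ball is drawn with replacement, and the corresponding arm is observed. A success adds a ball of the same type, and a failure adds one of the other type.

If the balls are labeled by their order of arrival, the labels to be drawn do not depend on the responses and can be chosen in advance. This is the random recursive tree representation used in [9] for a related walk. An early ball is drawn about $\ln n$ times, so each early response guarantees about $\ln n$ observations. No equivalent procedure can do substantially better.

**Theorem 6.1** *For each fixed $p\in(0,1)^2$, the least value of $E_pK$ among staged procedures equivalent to randomized play the winner is*

$$(1+o(1))\,\frac{\ln n}{\ln\ln n}.$$

*One procedure for each $n$, not depending on $p$, attains this rate.*

*Proof:* For the lower bound, let $p'=(n^{-2},1-n^{-2})$. Under $p'$, each added ball has type 1 with probability $n^{-2}$, whichever arm was observed. The types are thus independent of each other and of the labels drawn. Let $A$ be the final number of type 1 balls. Given the types,

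$$E\bigl[2^{N_1}\mid\text{types}\bigr]\le\prod_{t=1}^n\Bigl(1+\frac A{t+1}\Bigr)\le(n+1)^A .$$

Hence $E_{p'}2^{N_1}\le(n+1)(1+1/n)^n\le e(n+1)$. This bound holds for every equivalent procedure as well.

For such a procedure, let $G_t$ be the event that a stage starts at level $t$ and puts at least $(2t+4)\log_2n$ observations on arm 1. Markov's inequality gives $\Pr_{p'}(G_t)\le e(n+1)n^{-2t-4}$. The event is determined by $t$ responses and the procedure's randomization, and each possible response has probability at least $n^{-2}$ under $p'$. So, for every $p$,

$${\Pr}_p(G_t)\le n^{2t}\,{\Pr}_{p'}(G_t)\le e(n+1)n^{-4}.$$

The same holds for arm 2. Summing over $t$, with probability $1-O(n^{-2})$ every stage multiplies the quantity (level $+\,2$) by at most $1+4\log_2n$. Then $K\ge\ln((n+2)/2)/\ln(1+4\log_2n)$.

For the upper bound, choose all labels in advance. The simulator reads a response, immediately after the assignment, exactly when the ball it adds will later be drawn. Let $B_i$ count all steps, past or future, that draw a ball already known to have type $i$. These are valid guarantees. For the analysis, give the unread responses independent values, so that the imaginary experiment is the original urn process.

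Let $F_i(t)$ count the steps after $t$ that draw a type $i$ ball already present after step $t$, and let $F(t)=\min_iF_i(t)$. Let $M(t)$ count the steps that draw a ball added after step $t$. Say that a trigger is *at $t$* if it is caused by response $t+1$. Such a trigger supplies coins for at least $F(t)$ reads. So the next trigger is at some $t'\ge t+F(t)$, and there is no next trigger if $F(t)\ge M(t)$.

Put $\mu=\min(p_1,p_2,1-p_1,1-p_2)$, $\eta=\mu/16$, and $y(t)=\ln((n+2)/(t+2))$. Constants may now depend on $\mu$. Each added ball has each type with conditional probability at least $\mu$. Thus, except with probability $2e^{-\mu t/8}$, there are at least $\mu t/2$ balls of each type after step $t$. Given such a history, each $F_i(t)$ is a sum of independent indicators with mean at least $(\mu t/2)\sum_{j=t+1}^n1/(j+1)$. There are two cases.

- If $t\le(1-\eta)n$, this mean is at least $\mu t\,y(t)/2$, and $y(t)\ge\eta/2$. Call $t$ *good* if $t\ge2$ and $F(t)\ge\mu t\,y(t)/4$. It fails to be good with probability at most $Ce^{-ct}$.
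- If $t>(1-\eta)n$, put $r=n-t$. The mean is at least $\mu r/4$, while $M(t)$ is a sum of independent indicators with mean at most $r^2/n\le\mu r/16$. Call $t$ *good* if $F(t)\ge M(t)$. Comparing both with $\mu r/8$, it fails to be good with probability at most $Ce^{-cr}$.

The expected number of values of $t$ that are not good is therefore bounded, and at most one trigger occurs at each $t$. At most one trigger occurs at a good $t$ of the second kind.

After a trigger at a good $t$ of the first kind, $t'+2\ge(t+2)(1+\mu y(t)/8)$. So $y$ decreases by at least $\ln(1+\mu y(t)/8)$. Let $Y=\ln n/(\ln\ln n)^2$. The number of these triggers with $y(t)\ge Y$ is at most

$$1+\frac{\ln n}{\ln(1+\mu Y/8)}=(1+o(1))\frac{\ln n}{\ln\ln n}.$$

Since $y(t)\ge\eta/2$, the number with $y(t)<Y$ is $O(Y)$, which is of smaller order. □

### 6.2 Play the Winner

The deterministic rule [14] starts on arm 1, repeats an arm after a success, and changes arms after a failure. All its terminal states have $f_1-f_2\in\{0,1\}$.

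Suppose that an equivalent procedure, at a state with $f_1-f_2=d$, assigns $u_1$ and $u_2$ observations to the two arms. With positive probability those on arm 1 all fail and every other remaining observation succeeds. Hence $d+u_1\le1$, and similarly $d-u_2\ge0$. Thus $u_1+u_2\le1$, and all $n$ stages are necessary.

### 6.3 Switching Costs

The observations of a procedure with $K$ stages can be ordered so that the arm changes at most $K$ times, by starting each stage with the arm used last. A rule with floor $\gamma$ changes arms at least $\gamma(n-2b-1)$ times on average. Under Condition S, therefore, the same terminal path counts can be produced with either a linear or a bounded number of switches.

## 7 Final Remarks

For rules satisfying Condition S, a fully sequential implementation has no advantage over a bounded number of stages on any criterion determined by the terminal state. Path counts computed for the rule apply unchanged to its staged equivalent, as do all exact tests and confidence regions based on that state. Equivalence does not preserve the order of the assignments or the distributions at interim analyses, and it relies on the success probabilities being constant over time.

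No attempt has been made to optimize constants. The value of $k$ obtained in Theorem 4.3 is at least exponential in $L/\gamma$, so that theorem establishes existence and does not supply a practical design. The constructions for Procedure $\mathcal L$ and for randomized play the winner are much simpler.

Several questions remain open. We do not know whether the burn-in can be removed from Theorem 4.3, or whether every Lipschitz rule with a floor has an equivalent with a bounded *expected* number of stages. Our upper bounds also do not cover deterministic procedures obtained by dynamic programming, such as the optimal two-armed bandit rule.
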